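# Jeffreys Conditioning and Kullback–Leibler Projection as Limits of Optimally Compatible Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several rules derive a prior for a submodel from a prior for the full model, and they disagree. We study the submodel prior that makes the two prior predictive distributions of $n$ observations as close as possible, optimizing over all probability measures, and we identify its limit. For smooth nested models the limit is, up to normalization, the Jeffreys conditioning of the full prior. This holds for Bayes risk, total variation, the Hellinger and Jensen–Shannon divergences, one direction of the Kullback–Leibler divergence, and the least favorable distributions of Neyman–Pearson theory at every level. For the other direction of the Kullback–Leibler divergence the limit is the Kullback–Leibler projection prior, whose Bayes factor is asymptotically the growth-optimal e-value. A family of tilted projections lies between the two rules, with a sharp transition at half the codimension of the submodel. In linear models with a centered $g$-prior, the first group of criteria leads to the customary replication of the $g$-prior.

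**Key words and phrases:** Bayes factor, compatible prior, e-value, $g$-prior, Jeffreys conditioning, Kullback–Leibler projection, least favorable distribution, nested model.

## 1. Introduction

A Bayes factor between nested models depends on two priors, and the dependence does not fade as data accumulate. It is therefore attractive to elicit the prior on the full model and derive the other from it. Consonni and Veronese (2008) compare four rules for doing so: marginalization, usual conditioning, the Jeffreys conditioning (JC) of Dawid and Lauritzen (2001), and the Kullback–Leibler (KL) projection of McCulloch and Rossi (1992). The first two depend on the parametrization. The last two are invariant, but they differ from each other, and JC can be improper. Their study leaves open which prior on the submodel is really the most compatible with the given one.

A Bayes factor sees a prior only through its predictive distribution. A natural answer is thus to bring the two predictives as close together as possible, so that any remaining difference is due to the models. Predictive matching is an old idea; for linear models see Ibrahim (1997) and Celeux, Marin and Robert (2006). Without a parametric restriction on the prior it is an infinite-dimensional problem, whose solution depends on the sample size and on the measure of closeness.

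Two instances of this problem are well known. If closeness is measured by the power of the best test, the solution is the least favorable distribution (Lehmann, 1952; Krafft and Witting, 1967). Outside special cases it is computed numerically; see Elliott, Müller and Watson (2015) and Aradillas Fernández et al. (2025). The asymptotic results of Wald (1943) and Andrews (1994) relate classical tests to suitably constructed weight functions. Here the prior on the full model is fixed and arbitrary, and the prior on the submodel is the unknown.

If closeness is measured by the KL divergence from the full predictive, the solution is the reverse information projection, which yields the growth-optimal e-value (Grünwald, de Heide and Koolen, 2024; Larsson, Ramdas and Ruf, 2025). Hao and Grünwald (2024) approximate it for two exponential families with the same sufficient statistic. Giuffrida, Garlaschelli and Grünwald (2025) treat discrete exponential families by matching the law of the null sufficient statistic. These papers are the closest precedents of our Theorem 2, and both rely on sufficiency. For general nulls, Degenne and Serré (2026) obtain the first-order growth rate.

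We determine the large-sample solution for general smooth models and a wide class of criteria. Both invariant rules turn out to be limits of the same problem, and the tail of the criterion decides which one appears. JC thereby acquires a role for nested models like the one that Clarke and Barron (1994) established for the Jeffreys prior in a single model: it is asymptotically least favorable.

Section 2 formulates the problem, starting from an example, and Section 3 states the three limit theorems. Section 4 treats linear models, Section 5 gives two examples, and Section 6 discusses scope. Proofs are collected in the Appendix.

## 2. Closest Priors

### 2.1 A Preliminary Example

Each observation is a pair of independent Poisson counts with means $\theta_1,\theta_2$. A priori the means are independent $\mathrm{Ga}(a,1)$, with shape $a$ and rate 1. The submodel is $\theta_1=\theta_2=\lambda$.

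Marginalizing to $\theta_1$ gives $\lambda\sim\mathrm{Ga}(a,1)$. Conditioning on $\theta_2-\theta_1=0$ gives $\mathrm{Ga}(2a-1,2)$, while conditioning on $\theta_2/\theta_1=1$ gives $\mathrm{Ga}(2a,2)$. KL projection also gives $\mathrm{Ga}(2a,2)$. JC gives $\mathrm{Ga}(2a-\frac12,2)$, which is improper when $a\le\frac14$. Invariance cannot decide between the last two answers. Section 5.1 shows that each of them, and every shape in between, is the limit of an optimal choice.

### 2.2 Nested Models

Let $y=(y_1,\dots,y_n)$ be i.i.d. on a Polish space, with strictly positive density $f(\cdot\mid\theta)$, likelihood $L_\theta$ and law $P_\theta$. The parameter $\theta=(\lambda,\phi)$ ranges over an open set $\Theta\subset\mathbb R^p\times\mathbb R^k$, with $p,k\ge1$. The submodel is $\phi=0$, with parameter space $\Lambda=\{\lambda:(\lambda,0)\in\Theta\}$. In subscripts, $\lambda$ stands for $(\lambda,0)$.

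Fix a proper prior $\Pi$ on $\Theta$. For a finite measure $W$ on $\Lambda$, of total mass $|W|$, put
$$m=\int L_\theta\,\Pi(d\theta),\qquad m_W=\int L_\lambda\,W(d\lambda),\qquad B=m/m_W .$$
We also write $m$ and $m_W$ for the corresponding measures.

*Jeffreys conditioning.* Let $I(\theta)$ and $I^*(\lambda)$ be the Fisher information matrices of the two models. If $\Pi$ has density $\pi(\theta)$, set
$$\rho(\lambda)=\pi(\lambda,0)\left\{\frac{\det I^*(\lambda)}{\det I(\lambda,0)}\right\}^{1/2}.$$
When $\rho$ is integrable, its normalization is the prior $\Pi^{\rm JC}$.

*KL projection.* Let $KL(\theta,\lambda)=E_\theta\log\{f(y_1\mid\theta)/f(y_1\mid\lambda,0)\}$. Denote its minimizer in $\lambda$ by $\tau(\theta)$ and its minimum by $K(\theta)$. The prior $\Pi^{\rm KL}$ is the law of $\tau(\theta)$ under $\Pi$.

### 2.3 Criteria of Compatibility

For a convex function $\Phi$ on $(0,\infty)$, with left derivative $\Phi'$, define
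$$D(W)=\int m\,\Phi(m_W/m),\qquad G(b)=-\Phi'(1/b).$$
The function $G$ is nondecreasing and right-continuous. It determines the minimization problem, and adding a constant to it changes nothing.

**Table 1.** Standard criteria.

| Criterion | $G(b)$, up to constants |
|---|---|
| Bayes risk of model choice at prior odds $t$ (total variation if $t=1$) | $1\{b\ge t\}$ |
| Rényi divergence of order $t\in(0,1)$ (Hellinger if $t=\frac12$) | $b^t$ |
| Jensen–Shannon divergence | $\log(1+b)$ |
| $KL(m_W,m)$ | $\log b$ |
| $KL(m,m_W)$ | $b$ |

In the first row, minimizing $D$ maximizes the risk. We also consider the power of the most powerful level-$\alpha$ test of $m_W$ against $m$. Its minimizers are the least favorable distributions.

We call $W_n$ a sequence of *closest priors* if $W_n$ is a probability measure whose criterion value is within $e^{-n}$ of the infimum over all probability measures on $\Lambda$. The infimum is assumed finite. Such sequences always exist, and they include exact minimizers. No smoothness is imposed on $W_n$, which may be discrete.

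## 3. Limits of Closest Priors

### 3.1 Jeffreys Conditioning

Call a criterion *local* if it is of one of the following kinds.

* **(a)** A divergence with $G(0+)=0$ and $G\not\equiv0$, such that $G(C_0b)\ge2G(b)$ for some $C_0>1$ and all small $b$, and
$$G(b)=O\{b(\log b)^{-\gamma}\}\quad(b\to\infty)\qquad\text{for some }\gamma>k/2. \tag{1}$$
* **(b)** The divergence $KL(m_W,m)$.
* **(c)** The power of the most powerful test at a fixed level $\alpha\in(0,1)$.

All rows of Table 1 except the last are local. We use the following regularity conditions.

* **(R1)** The function $\log f(y_1\mid\theta)$ is $C^3$ in $\theta$, and $I(\theta)$ is positive definite. Each point has a neighborhood $N$ on which the derivatives of orders one to three are bounded by a function $M(y_1)$ with $\sup_{\theta\in N}E_\theta e^{tM}<\infty$ for some $t>0$.
* **(R2)** If the law of $y_1$ under $\theta_j$ converges weakly to its law under $\theta\in\Theta$, then $\theta_j\to\theta$.
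* **(R3)** $\Pi$ has a continuous density, with $\pi(\lambda,0)>0$ on $\Lambda$.

**Theorem 1.** *Assume (R1)–(R3), and let $W_n$ be closest priors for a local criterion. There are constants $s_n>0$ with the following properties.*

(i) *For every continuous $g$ with compact support in $\Lambda$,*
$$s_n^{-1}\int g\,dW_n\to\int g(\lambda)\rho(\lambda)\,d\lambda .$$
*In particular, if $(W_n)$ is tight, then $\rho$ is integrable and $W_n\to\Pi^{\rm JC}$ weakly.*

(ii) *If $\rho$ is integrable, then $m_{W_n}/(s_nm_\rho)\to1$ in probability under the predictive distribution of $\Pi^{\rm JC}$.*

*Proof.* See the Appendix.

Convergence up to constants is the usual notion for possibly improper limits (Bioche and Druilhet, 2016). Part (i) therefore gives JC a meaning even when it is improper: it describes the limiting odds between regions of the submodel. The proof works in one coordinate neighborhood at a time, so it applies to any smooth submanifold that is closed in $\Theta$. For a compact submanifold, tightness is automatic.

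The idea is that optimality forces $E_\lambda G(B)$ to be essentially constant in $\lambda$. For a smooth prior density $w$, the Bayes factor under $P_\lambda$ behaves like $(2\pi/n)^{k/2}\{\rho(\lambda)/w(\lambda)\}e^{\chi^2_k/2}$, which suggests $w\propto\rho$. The work lies in reaching this conclusion for arbitrary measures that change with $n$.

### 3.2 Kullback–Leibler Projection

For $KL(m,m_W)$ we replace (R1)–(R3) by the usual consistency condition for a misspecified likelihood.

* **(K)** For $\Pi$-almost every $\theta$, the function $KL(\theta,\cdot)$ has a unique minimizer $\tau=\tau(\theta)$, measurable in $\theta$, and is finite and continuous there. Under $P_\theta$, $n^{-1}\log(\sup_\lambda L_\lambda/L_\tau)\to0$ in probability. For each neighborhood $N$ of $\tau$ there is $c>0$ such that $\sup_{\lambda\notin N}L_\lambda\le e^{-cn}L_\tau$ with probability tending to one.

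To compare Bayes factors we add smoothness.

* **(S)** $\Pi^{\rm KL}$ has a Lebesgue density. For $\Pi$-almost every $\theta$, the point $\tau(\theta)$ is interior, and near it $\log f(y_1\mid\lambda,0)$ is $C^2$, with second derivatives dominated by a $P_\theta$-integrable function. The score at $\tau(\theta)$ is square integrable under $P_\theta$, and the Hessian $J(\theta)$ of $KL(\theta,\cdot)$ there is positive definite.

An *e-variable* for the submodel is a statistic $\mathcal E\ge0$ with $E_\lambda\mathcal E\le1$ for all $\lambda$. Larsson, Ramdas and Ruf (2025) prove that there is an $m$-almost surely unique positive e-variable $\mathcal E_n^*$ such that $E_m(\mathcal E/\mathcal E_n^*)\le1$ for every e-variable $\mathcal E$. This is the growth-optimal e-variable against $m$.

**Theorem 2.** *Let $W_n$ be closest priors for $KL(m,m_W)$.*

(i) *Under (K), $W_n\to\Pi^{\rm KL}$ weakly.*

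(ii) *Under (K) and (S), in probability under $m$,*
$$\frac{m_{W_n}}{m_{\Pi^{\rm KL}}}\to1\qquad\text{and}\qquad\frac{\mathcal E_n^*}{m/m_{\Pi^{\rm KL}}}\to1 .$$

*Proof.* See the Appendix.

The proof uses neither nesting nor sufficient statistics, and part (i) holds for any Polish parameter spaces. It rests on a fixed-point property: an exact minimizer is its own expected posterior prior, in the sense of Pérez and Berger (2002), with imaginary data drawn from $m$.

### 3.3 The Transition Between the Two Procedures

Between the two cases lie the criteria for which $G$ is continuous and nonnegative, $G(b)/b$ is bounded, and
$$G(b)\sim b(\log b)^{-\gamma}\quad(b\to\infty). \tag{2}$$
An example is $G_\gamma(b)=b\{\log(e^\gamma+b)\}^{-\gamma}$. We need a global bound on the predictive mass near the submodel.

* **(T)** For all large $n$ and all $u\ge1$, the submodel has a test of level $e^{-u}$ whose acceptance probability under $m$ is at most $C(u/n)^{k/2}$.

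**Theorem 3.** *Assume (K) and (T), and suppose that $\Pi$ charges every KL neighborhood of $\Pi$-almost every $\theta$. Let $W_n$ be closest priors for a criterion of type (2) with $0<\gamma<k/2$. Then $W_n$ converges weakly to the prior*
$$\Pi^{(\gamma)}(A)=\frac{\int 1\{\tau(\theta)\in A\}\,K(\theta)^{-\gamma}\,\Pi(d\theta)}{\int K(\theta)^{-\gamma}\,\Pi(d\theta)} .$$

*Proof.* See the Appendix.

The support condition is automatic under (R1). Note that $\Pi^{(0)}=\Pi^{\rm KL}$, and that $G_\gamma$ is local when $\gamma>k/2$. The next section shows that $\Pi^{(\gamma)}$ can differ from $\Pi^{\rm JC}$ for every $\gamma<k/2$. Hence the exponent in (1) is sharp for every $k$.

## 4. Linear Models

Let each observation be $\mathrm N_r(X\beta,\sigma^2I)$, so that the data are $n$ replicates of a design. Here $X=(X_1,X_2)$ has full column rank $q$, and $X_2$ has $k$ columns. The submodel is $\beta_2=0$. Following Consonni and Veronese (2008), take the prior $\mathrm{NIGa}(\mu,g(X^TX)^{-1},d,a)$, that is,
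$$\beta\mid\sigma^2\sim\mathrm N(\mu,g\sigma^2(X^TX)^{-1}),\qquad\sigma^2\sim\mathrm{IGa}(d/2,a/2).$$
For the stacked design this is the $g$-prior with constant $gn$. Put
$$A=(X_1^TX_1)^{-1}X_1^TX_2,\qquad H(\beta_2)=|(X_2-X_1A)\beta_2|^2 .$$

**Proposition 1.** *All the conditions of Section 3 hold in this model, and*
$$\Pi^{\rm JC}=\mathrm{NIGa}\big(\mu_1+A\mu_2,\ g(X_1^TX_1)^{-1},\ d,\ a+H(\mu_2)/g\big).$$
*If $\mu_2=0$, the following also hold.*

(i) *Closest priors converge weakly to $\Pi^{\rm JC}$ for criteria (b) and (c), and for criteria (a) with $G(b)=O(b^t)$ at infinity for some $t<1$. This covers every local criterion in Table 1.*

(ii) *For $0\le\gamma<k/2$, the prior $\Pi^{(\gamma)}$ is obtained from $\Pi^{\rm JC}$ by multiplying $\sigma^2$ by an independent factor $1+g\zeta/r$. The density of $\zeta>0$ is proportional to $\zeta^{k/2-1}e^{-\zeta/2}\{\log(1+g\zeta/r)\}^{-\gamma}$.*

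*Proof.* See the Appendix.

When $\mu_2=0$, the JC prior has the same $g$, $d$ and $a$ as the full prior. Consonni and Veronese call this replication the standard approach and use it as a benchmark for the compatible rules. By part (i) it is itself the limiting optimal rule, simultaneously for all the classical testing criteria. Usual conditioning, which replaces $d$ by $d+k$, is none of these limits: it makes $\sigma^2$ stochastically smaller than under JC, whereas every $\Pi^{(\gamma)}$ makes it larger.

## 5. Examples

### 5.1 Two Poisson Means

Return to Section 2.1 with $a>\frac14$. Conditions (R1)–(R3), (K) and (S) are standard. For (T), let $Y_1,Y_2$ be the two totals and $Y=Y_1+Y_2$, and accept when $|Y_1-Y_2|\le\{2(u+1)Y\}^{1/2}$. Hoeffding's inequality, given $Y$, bounds the level by $e^{-u}$. Under $m$, the law of $Y_1$ given $Y$ is beta-binomial, with probabilities $O\{1/(Y+1)\}$ in the middle half of its range. The acceptance probability is therefore at most $CE\{u/(Y+1)\}^{1/2}\le C'(u/n)^{1/2}$.

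Here $\tau=(\theta_1+\theta_2)/2$, and $K(\theta)$ equals $\tau$ times a function of $\theta_1/\theta_2$. That ratio is independent of $\tau$. Thus, for the criterion $G_\gamma$ with $\gamma\ge0$ and $\gamma\ne\frac12$, the limit is
$$\mathrm{Ga}\big(2a-\min(\gamma,\tfrac12),\ 2\big),$$
in the sense of Theorem 1(i) when $\gamma>\frac12$. The shape moves linearly from projection to conditioning and then stays there.

### 5.2 A Curved Submodel

Let $y_i\sim\mathrm N_2(\theta,I)$, with a bounded, positive, continuous prior density having finite variance. The submodel is the unit circle, $\theta=e_\lambda=(\cos\lambda,\sin\lambda)$. Condition (T) follows by accepting when $\bar y$ is within $(2u/n)^{1/2}$ of the circle.

The circle is compact, so for every local criterion the closest priors converge weakly to the density proportional to $\pi(e_\lambda)$. For $G_\gamma$ with $0\le\gamma<\frac12$, the limiting density is proportional to
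$$\int_0^\infty|t-1|^{-2\gamma}\,\pi(te_\lambda)\,t\,dt .$$
The case $\gamma=0$ gives the growth-optimal e-variable up to a factor $1+o_P(1)$, although the null is a curved family.

## 6. Discussion

Dawid and Lauritzen (2001) recommended projection for models that coexist and conditioning for models that compete. Our results give this advice a precise form. Errors in choosing between two models occur for data near the submodel, so testing criteria use only the prior density there, and they lead to JC. If the submodel is to replace the full model under logarithmic loss, all of the prior counts, and projection results. The same division separates fixed-level tests from growth-optimal e-values.

Some questions remain open. We have not treated the boundary $\gamma=k/2$, or criteria for which $G(b)/b$ is unbounded at infinity. On a noncompact submodel, Theorem 1 does not exclude loss of mass to the boundary; Proposition 1 excludes it for centered $g$-priors. Finally, the dimensions and $\Pi$ are fixed, so the results do not address the information paradox, which concerns extreme data at a fixed sample size.

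## Appendix

Throughout, $c$ and $C$ are generic positive constants, $\varepsilon_n=e^{-n/2}$, and $G_-(b)=G(b-)$. We use two published results.

*Ekeland (1974).* Let $D$ be lower semicontinuous and bounded below on a complete metric space, and let $D(x)\le\inf D+\varepsilon^2$. Then some $x'$ within distance $\varepsilon$ of $x$ satisfies $D(x')\le D(x)$ and $D(z)\ge D(x')-\varepsilon\,\mathrm{dist}(z,x')$ for all $z$.

*Zaitsev (1987), in coupling form.* Consider a sum of independent centered random vectors, each bounded in norm by $t$. For every $\delta>0$ it can be coupled with a centered normal vector of the same covariance so that their distance exceeds $\delta$ with probability at most $Ce^{-c\delta/t}$. The constants depend only on the dimension.

The first lemma is an approximate version of optimality conditions familiar from Krafft and Witting (1967) and Lindsay (1983). For criterion (c), set $G=1_{[1,\infty)}$.

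**Lemma A.1.** *For each divergence in Theorems 1–3 there are a probability measure $W$ with $\|W-W_n\|_{TV}\le\varepsilon_n$ and a finite number $c_n$ such that $B=m/m_W$ satisfies*
$$E_\lambda G_-(B)\le c_n\ \text{ for all }\lambda,\qquad E_\lambda G(B)\ge c_n-2\varepsilon_n\ \text{ for }W\text{-a.e. }\lambda. \tag{3}$$
*For criterion (c), (3) holds with $c_n=\alpha+\varepsilon_n$ and a measure $W$ within $\varepsilon_n$ of $t_nW_n$, for some $0\le t_n\le1/\alpha$.*

*Proof.* We first record that under (R1) and (R3), uniformly in probability measures $W$ and locally uniformly in $\lambda$,
$$E_\lambda\{(\log B)_-^2\}\le C\log^2n. \tag{4}$$
Indeed, $(\log m_W/L_\lambda)_+$ has an exponential tail by Markov's inequality. Integrating over a ball of radius $1/n$ gives $\log(L_\lambda/m)\le C\log n+Cn^{-1}\sum M(y_i)$.

Subtracting a tangent from $\Phi$ and applying Fatou's lemma shows that $D$ is bounded below and lower semicontinuous in total variation. Let $W$ be given by Ekeland's principle. For a Borel set $A$, put
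$$V_t=W+t\{W(A)\delta_\lambda-W|_A\},\qquad0<t\le\tfrac12 .$$

Both $D(V_{1/2})$ and $\int m_W|G(B)|$ are finite. For (b) this follows from $D(W)<\infty$ and $V_{1/2}\le W+\delta_\lambda$, since (4) gives $D(\delta_\lambda)<\infty$. For the other divergences $0\le G(b)\le C(1+b)$, so $\Phi$ is nonincreasing and $\Phi(x/2)\le\Phi(x)+C(1+x)$; we then use $V_{1/2}\ge W/2$ and $\int m_WB=1$.

By convexity and monotone convergence we may differentiate $D(V_t)$ at $0+$ under the integral. Subadditivity of directional derivatives gives
$$-2\varepsilon_nW(A)\le-W(A)\,E_\lambda G_-(B)+\int_AE_{\lambda'}G(B)\,W(d\lambda').$$
Since $A$ and $\lambda$ are arbitrary, (3) holds with $c_n=\sup_\lambda E_\lambda G_-(B)$.

For (c), put $\Psi(V)=\int(m-m_V)_++\alpha|V|$ for finite measures $V$. By the Neyman–Pearson lemma the power associated with $W_n$ is $\min_{t\ge0}\Psi(tW_n)$. The minimum is attained at some $t_n\le1/\alpha$, because $\Psi(0)=1$. Apply Ekeland's principle to $\Psi$ at $t_nW_n$, and differentiate in the directions $\delta_\lambda$ and $-W|_A$. This gives $P_\lambda(B>1)\le\alpha+\varepsilon_n$ everywhere and $P_\lambda(B\ge1)\ge\alpha-\varepsilon_n$ for $W$-a.e. $\lambda$. ∎

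**Lemma A.2.** *Under (R1) and (R2), each $\theta_0\in\Theta$ has a neighborhood $N$ and a bounded vector statistic $T(y_1)$ such that*
$$|E_\theta T-E_{\theta'}T|\ge c\min(1,|\theta-\theta'|)\qquad(\theta\in N,\ \theta'\in\Theta).$$

*Proof.* Let $T_1$ be the score at $\theta_0$, truncated at a high level. The map $\theta\mapsto E_\theta T_1$ is $C^1$, with derivative at $\theta_0$ close to $I(\theta_0)$. It is therefore bi-Lipschitz on a ball $N'$. By (R2), some finite vector $T_2$ of bounded continuous functions has $|E_{\theta'}T_2-E_{\theta_0}T_2|$ bounded away from zero for $\theta'\notin N'$. Take $T=(T_1,T_2)$ and a small $N\subset N'$. ∎

By Hoeffding's inequality the sample mean $\bar T$ satisfies, for all $\theta$,
$$P_\theta(|\bar T-E_\theta T|>t)\le Ce^{-cnt^2}. \tag{5}$$

Fix a point of $\Lambda$. Let $U$ be a closed ball around it, so small that the doubled ball $U'$ lies inside the neighborhoods of (R1) and Lemma A.2. Put $R=n^{1/20}$, and call a quantity *negligible* if it is $O(e^{-cR^2})$. All error terms below are uniform in $\lambda\in U$ and in measures $W$ of bounded mass.

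Let $\nu_\lambda$ be the density of $\mathrm N(\lambda,\{nI^*(\lambda)\}^{-1})$ conditioned on the ball of radius $R/\sqrt n$ about $\lambda$. Define
$$w(x)=\int_{U'}\nu_{\lambda'}(x)\,W(d\lambda'),\qquad v(x)=\Big(\frac n{2\pi}\Big)^{k/2}\frac{w(x)}{\rho(x)} .$$
On $U'$ we have $v\le Cn^{(p+k)/2}$.

**Lemma A.3.** *Assume (R1)–(R3), and let $\lambda\in U$. Under $P_\lambda$ the data can be coupled with independent variables $\xi\sim\nu_\lambda$ and $S\sim\chi^2_k$ so that, for each $W$, outside an event of negligible probability,*
$$m_W/m=\{1+o(1)\}\,e^{-S/2}v(\xi)+\text{negligible}.$$

*Proof.* Write $I=I(\lambda,0)$ and $I^*=I^*(\lambda)$. Let $\Delta$ be the full-model score at $(\lambda,0)$ divided by $\sqrt n$. Truncate the individual scores at $R^2$. This alters the sample with negligible probability, and alters means and covariances negligibly. Zaitsev's theorem then gives $Z\sim\mathrm N(0,I)$ with $|\Delta-Z|\le2n^{-1/4}$ outside an event of negligible probability.

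Fix a small $\eta>0$. By Bernstein's inequality we may also assume that $|Z|\le\eta R$, that $n^{-1}\sum M(y_i)\le C$, and that the average Hessian is within $R/\sqrt n$ of $-I$. Taylor's formula gives
$$\log(L_{(\lambda,0)+h/\sqrt n}/L_\lambda)=h^TZ-\tfrac12h^TIh+o(1)\qquad(|h|\le R).$$

By Lemma A.2 and (5), for suitable $c$ the event $\{|\bar T-E_\lambda T|\le cR/\sqrt n\}$ has negligible probability under every $\theta$ with $|h|>R$. Its complement has negligible $P_\lambda$-probability. By Fubini's theorem and Markov's inequality, such $\theta$ contribute negligibly to $m/L_\lambda$ and $m_W/L_\lambda$, outside an event of negligible probability.

Let $Z_1$ consist of the first $p$ coordinates of $Z$, and set
$$\xi=\lambda+I^{*-1}Z_1/\sqrt n,\qquad S=Z^TI^{-1}Z-Z_1^TI^{*-1}Z_1 .$$
These are independent, and $S\sim\chi_k^2$. After a change on an event of negligible probability, $\xi\sim\nu_\lambda$. For small $\eta$ we have $\sqrt n|\xi-\lambda|\le R/2$. Completing squares gives
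$$m/L_\lambda=\{1+o(1)\}\,\pi(\lambda,0)\,(2\pi/n)^{(p+k)/2}(\det I)^{-1/2}e^{Z^TI^{-1}Z/2},$$
$$m_W/L_\lambda=(2\pi/n)^{p/2}(\det I^*)^{-1/2}e^{Z_1^TI^{*-1}Z_1/2}\big[\{1+o(1)\}w(\xi)+\text{negligible}\big].$$
The second line uses two facts: $I^*(\lambda')=I^*+O(R/\sqrt n)$ in the relevant range, and the normal kernels are negligible when $\sqrt n|\lambda'-\xi|\ge R/2$. Divide, and use the continuity of $\rho$. ∎

### Proof of Theorem 1

Take $W$ and $c_n$ from Lemma A.1.

*Step 1: approximate optimality conditions.* Put $\tilde B=e^{S/2}/v(\xi)$ and
$$h(v)=E\,G\{\min(e^{S/2}/v,\ e^R)\},\qquad r_n(\lambda)=E_\lambda\{G(B);\,B>e^R\}.$$
By Lemma A.3, $\min(B,e^{2R})=\{1+o(1)\}\min(\tilde B,e^{2R})$ outside an event of negligible probability. There, for some $\delta_n\to0$,
$$G\{\min(e^{-\delta_n}\tilde B,e^R)\}\le G_-(B),\qquad G\{\min(B,e^R)\}\le G\{\min(e^{\delta_n}\tilde B,e^R)\}.$$

In cases (a) and (c), with $Q(t)=\Pr(e^{S/2}\ge t)$,
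$$h(v)=\int_{(0,e^R]}Q(bv)\,dG(b). \tag{6}$$
The function $x\mapsto\log Q(e^x)$ is uniformly continuous on $\mathbb R$. Hence $h(e^{\pm\delta_n}v)=\{1+o(1)\}h(v)$ uniformly in $v$. Since $0\le G\le Ce^R$ on $(0,e^R]$, we obtain
$$\begin{aligned}E_\lambda G_-(B)&\ge\{1-o(1)\}\,E\,h(v(\xi))-\text{negligible},\\ E_\lambda G(B)&\le\{1+o(1)\}\,E\,h(v(\xi))+r_n(\lambda)+\text{negligible}.\end{aligned}\tag{7}$$
In case (b), (7) holds with additive errors $o(1)$ in place of the stated errors. The exceptional event is controlled by (4) and the Cauchy–Schwarz inequality.

*Step 2: the equilibrium level.* Put $\bar c_n=c_n$ in cases (a) and (c), and $\bar c_n=1$ in case (b). We claim that for large $n$ there is $\kappa=\kappa_n$ with
$$h(\kappa)=c_n,\qquad1\le\kappa\le n^C,\qquad\kappa\bar c_n\ge c(\log n)^{-1/2}. \tag{8}$$
We also claim that the nonincreasing function $F(z)=\{h(\kappa z)-c_n\}/\bar c_n$, which vanishes at $z=1$, satisfies
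$$|F|\le e^{2R},\qquad|F(z)|\le C\ \text{ if }|\log z|\le1,\qquad|F(z)|\ge c(\delta)>0\ \text{ if }|\log z|\ge\delta, \tag{9}$$
for each fixed $\delta\in(0,1)$ and large $n$. Note that $\kappa$ does not depend on $U$.

In case (c), $h=Q$ and $\kappa\to Q^{-1}(\alpha)>1$, so both claims are clear.

In case (b), $h(v)=k/2-\log v+o(1)$ uniformly for $v\ge e^{-1}$. Jensen's inequality and (3) give $c_n\le2\varepsilon_n$, while (3) and (7) give $c_n\ge h(Cn^{(p+k)/2})-o(1)$. Both claims follow.

In case (a), we first show that $c_n\to0$. Choose a compact set, disjoint from the submodel, with prior probability greater than $1-\eta$. Cover it by finitely many neighborhoods from Lemma A.2, each at positive distance from the submodel. By (5) there are events $A_n$ with $m(A_n)\ge1-\eta$ for large $n$ and $\sup_\lambda P_\lambda(A_n)\to0$. Thus $m_W(B>\delta)\le o(1)+\eta/\delta$, so $B\to0$ in $m_W$-probability. Since $\int m_WB=1$, $G(0+)=0$ and $G(b)=o(b)$ at infinity, we get $\int m_WG(B)\to0$. Then (3) gives $c_n\to0$.

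Next we show that $h$ decreases at a definite rate. For $t\ge1$ the ratio $Q(e^\delta t)/Q(t)$ is continuous, is less than one, and tends to $e^{-\delta}$. It is therefore bounded away from one. For large $v$, the part of (6) with $b\le1/v$ equals
$$G(1/v)\le G(C_0/v)-G(1/v)\le Q(C_0)^{-1}\int_{(1/v,\,C_0/v]}Q(bv)\,dG(b).$$
So the part with $b>1/v$ is at least a fixed fraction of $h(v)$. Consequently, for all $v$ above a fixed constant,
$$h(e^\delta v)\le\{1-c(\delta)\}\,h(v). \tag{10}$$

Finally, choose $b_1$ with $G(b_1)>0$. Then $h(v)\ge G(b_1)Q(b_1v)$, which is at least $c/(v\sqrt{\log v})$ for large $v$. By (3) and (7), $c_n\ge\{1-o(1)\}h(Cn^{(p+k)/2})\ge n^{-C}$. The function $h$ is continuous and decreases from $G(e^R)$ to zero. Hence $\kappa$ exists, and $\kappa\to\infty$ because $c_n\to0$. By (10), $\kappa=O(n^{(p+k)/2})$. The lower bound on $h$ now gives (8). Claim (9) follows from (10) and $Q(t/e)\le CQ(t)$.

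*Step 3: large Bayes factors.* Put $s=\kappa(2\pi/n)^{k/2}$. We claim that
$$\int_Ur_n\,dW=o(s\bar c_n). \tag{11}$$
In case (b) the left side is at most $Re^{-R}$, which suffices. Otherwise, for $u\ge R$, let $A_u$ be the event that $\bar T$ is within $C_1\sqrt{u/n}$ of $\{E_\lambda T:\lambda\in U\}$. For large $C_1$, (5) gives $P_\lambda(A_u^c)\le Ce^{-3u}$ on $U$.

If $u/n$ is small, Lemma A.2 gives $P_\theta(A_u)\le Ce^{-3u}$ unless $\theta$ is within $C\sqrt{u/n}$ of $U\times\{0\}$. Hence $m(A_u)\le C(u/n)^{k/2}$. This bound is trivial when $u/n$ is not small. By (1), which also holds in case (c),
$$\int_UE_\lambda\{G(B);\,e^u<B\le e^{2u}\}\,W(d\lambda)\le Cu^{-\gamma}\{m(A_u)+Ce^{-u}\}\le Cn^{-k/2}u^{k/2-\gamma}.$$
Summing over $u=2^jR$, $j\ge0$, gives $O(n^{-k/2}R^{k/2-\gamma})$. Since $\gamma>k/2$, (11) follows from (8).

*Step 4: the smoothed prior is proportional to $\rho$.* Put $z(x)=v(x)/\kappa=w(x)/\{s\rho(x)\}$. By (3) and (7),
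$$\int\nu_\lambda F(z)\,dx\le o(1)\qquad\text{for all }\lambda\in U, \tag{12}$$
$$\int\nu_\lambda F(z)\,dx\ge-o(1)-Cr_n(\lambda)/\bar c_n\qquad\text{for }W\text{-a.e. }\lambda\in U. \tag{13}$$

Let $U_0$ and $U_1$ be concentric with $U$, with one half and three quarters of its radius. Put
$$\omega(x)=\exp\{-n^{1/4}\mathrm{dist}(x,U_0)\}.$$
Whenever $\nu_\lambda(x)>0$ we have $\omega(\lambda)/\omega(x)=1+o(1)$. So, uniformly for $x\in U_1$,
$$\int_U\omega(\lambda)\nu_\lambda(x)\rho(\lambda)\,d\lambda=\{1+o(1)\}\,\omega(x)\rho(x),$$
$$s^{-1}\int_U\omega(\lambda)\nu_\lambda(x)\,W(d\lambda)=\{1+o(1)\}\,\omega(x)\rho(x)z(x).$$

Integrate (12) against $\omega\rho\,d\lambda$ and (13) against $s^{-1}\omega\,dW$, and subtract. Points $x\notin U_1$ contribute $O(n^Ce^{2R-cn^{1/4}})=o(1)$. Using (11) and $\int_{U_0}\rho>0$, we get
$$\int_{U_1}\omega\rho\,(1-z)F(z)\,dx\le o(1)\int_{U_1}\omega\rho\,(1+z)\{1+|F(z)|\}\,dx .$$

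The integrand on the left is nonnegative. Where $|\log z|\ge\delta$, (9) shows that it is at least a fixed positive multiple of the integrand on the right. Elsewhere the integrand on the right is bounded. Absorbing terms, we find that the integral of $\omega\rho(1+z)$ over $U_1\cap\{|\log z|\ge\delta\}$ tends to zero. As $\delta$ is arbitrary,
$$\int_{U_0}|w/s-\rho|\,dx\to0. \tag{14}$$

*Step 5: conclusion.* Since $\varepsilon_n=o(s)$, (14) remains true with $W$ replaced by $W_n$, or by $t_nW_n$ in case (c). In that case it follows that $t_n>0$ for large $n$. Make this replacement, and take $s_n=s$, or $s_n=s/t_n$ in case (c).

Let $g$ be continuous with support in the interior of $U_0$. Then $\int g\,\nu_\lambda-g(\lambda)\to0$ uniformly. This difference vanishes outside a set of $W$-mass at most $\int_{U_0}w=O(s)$. So (14) gives (i) for $g$, and a partition of unity gives it in general. The statement about tight sequences follows.

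For (ii), note that (14) implies $s=O(1)$. Apply Lemma A.3 to both $W$ and $s\rho$. For $s\rho$ the function $z$ tends to one uniformly on $U_1$. For $W$, (14) gives $z(\xi)\to1$ in probability when $\lambda$ is drawn from $\rho$ restricted to $U_0$. Since $\kappa\ge1$, the ratio of the two predictives tends to one in probability. Countably many such balls cover $\Lambda$. ∎

### Proof of Theorems 2(i) and 3

Take $W$ from Lemma A.1; it suffices to find its weak limit. Put $\psi(u)=e^{-u}G(e^u)$, with $\gamma=0$ and $\psi\equiv1$ for Theorem 2. Probabilities refer to the joint law of $\theta\sim\Pi$ and $y\sim P_\theta$.

Since $G$ is continuous, (3) gives $c_n\le\sup\psi+2\varepsilon_n$. For bounded continuous $g$ it also gives
$$c_n\int g\,dW=E\Big\{\psi(\log B)\int g(\lambda)\,W(d\lambda\mid y)\Big\}+O(\varepsilon_n), \tag{15}$$
where $W(\cdot\mid y)$ is the posterior under $W$.

Fix a prior $V$ with full support on $\Lambda$. Jensen's inequality on a small neighborhood of $\tau$, together with the law of large numbers, gives $n^{-1}\log(m_V/L_\tau)\ge-o_P(1)$. By (3), $E\{G(B)m_V/m\}\le C$. Hence, with probability tending to one,
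$$G(B)\le n\,m/m_V. \tag{16}$$
For Theorem 2 this says that $m_W\ge m_V/n$.

For Theorem 3, we have $n^{-1}\log(m/L_\theta)\to0$: the lower bound comes from the same Jensen argument and the support condition, and the upper bound from Markov's inequality. Also $n^{-1}\log(L_\theta/L_\tau)\to K$. Since $\log G(b)\sim\log b$, (16) gives $n^{-1}\log B\le K+o_P(1)$. Condition (K) gives the reverse inequality. Thus $n^{-1}\log B\to K$.

In both cases $n^{-1}\log(m_W/L_\tau)\ge-o_P(1)$. By (K), $W(\cdot\mid y)$ concentrates at $\tau(\theta)$. Theorem 2(i) now follows from (15).

For Theorem 3, use the test in (T) at level $e^{-u}n^{-k/2}$. For $u\ge\log n$,
$$m(\log B\le u)\le m(\text{accept})+e^um_W(\text{reject})\le C(u/n)^{k/2}.$$
In particular $K>0$ almost surely. Splitting the range of $\log B$ dyadically above $\log n$ gives
$$n^\gamma E\{\psi(\log B);\ \log B\le\delta n\}\le Cn^\gamma(\log n/n)^{k/2}+C\delta^{k/2-\gamma}.$$
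On $\{\log B>\delta n\}$ we have $n^\gamma\psi(\log B)\le C\delta^{-\gamma}$. Hence $n^\gamma\psi(\log B)$ is uniformly integrable, and it converges in probability to $K^{-\gamma}$. By (15),
$$n^\gamma c_n\int g\,dW\to\int K^{-\gamma}g(\tau)\,d\Pi .$$
Divide by the same relation for $g=1$. ∎

### Proof of Theorem 2(ii)

Let $V=\Pi^{\rm KL}$, with density $\pi^{\rm KL}$, and put $Y=m_V/m_W$. By (3), $EY\le c_n\le1+2\varepsilon_n$. We bound the mean of $1/Y$ on an event of high probability.

For $\Pi$-almost every $\theta$, the point $\tau=\tau(\theta)$ is a Lebesgue point of $\pi^{\rm KL}$, with $\pi^{\rm KL}(\tau)>0$. Fix such a $\theta$. Let $Z_n$ be $J^{-1}n^{-1/2}$ times the submodel score at $\tau$. Then $Z_n$ converges in law to some $\mathrm N(0,\Sigma)$. By (S),
$$\log(L_{\tau+h/\sqrt n}/L_\tau)=h^TJZ_n-\tfrac12h^TJh+o_P(1),$$
uniformly on bounded sets. For small $\delta$, with probability tending to one, the left side is at most $h^TJZ_n-c|h|^2$ throughout $|h|\le\delta\sqrt n$. The Lebesgue point property gives
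$$m_V/L_\tau\ge\{1-o_P(1)\}\,\pi^{\rm KL}(\tau)(2\pi/n)^{p/2}(\det J)^{-1/2}e^{Z_n^TJZ_n/2}.$$

Let $\varphi$ be the $\mathrm N(0,J^{-1})$ density, and fix $\eta>0$. Combine these bounds, using (K) for $|\lambda-\tau|>\delta$. With probability tending to one, for all $\lambda$ and $h=\sqrt n(\lambda-\tau)$,
$$\frac{L_\lambda}{m_V}\le\frac{n^{p/2}}{\pi^{\rm KL}(\tau)}\{\varphi(h-Z_n)+\eta e^{-|h|}\}+\eta. \tag{17}$$

Choose $M_0$ so that $|Z_n|\le M_0$ has joint probability at least $1-\eta$ for large $n$. Let $\tilde\varphi_\theta$ be the $\mathrm N(0,J^{-1}+\Sigma)$ density. For large $n$ and all $h$,
$$E_\theta\{\varphi(h-Z_n);\,|Z_n|\le M_0\}\le\tilde\varphi_\theta(h)+\eta e^{-|h|}.$$
This follows from weak convergence and equicontinuity for bounded $h$, and from the normal tail for large $h$.

Each $\tilde\varphi_\theta$ is at most $1+\eta$ times a centered normal density with rational covariance matrix. There are therefore finitely many disjoint sets $\Theta_i$, of total prior mass at least $1-\eta$, and kernels $\varphi_i\ge0$ with $\int\varphi_i\le1+C\eta$, with the following property. For all $\theta\in\Theta_i$ and all $n$ beyond a common value, the term in braces in (17) has expectation at most $\varphi_i(h)$ on $\{|Z_n|\le M_0\}$. Here $C$ depends only on $p$.

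The image of $\Pi|_{\Theta_i}$ under $\tau$ has density $a_i\pi^{\rm KL}$, where $a_i\ge0$ and $\sum a_i\le1$. By Lusin's theorem the $a_i$ are continuous on a compact set $\Lambda_0$ with $V(\Lambda_0)\ge1-\eta$. Let $\mathcal G$ be the event that $\theta\in\bigcup\Theta_i$, $\tau\in\Lambda_0$, $|Z_n|\le M_0$ and (17) holds. Its probability is at least $1-4\eta$ for large $n$. Uniformly in $\lambda$,
$$E(L_\lambda/m_V;\,\mathcal G)\le\eta+\sum_i\int_{\Lambda_0}a_i(t)\,n^{p/2}\varphi_i\{\sqrt n(\lambda-t)\}\,dt\le1+C\eta+o(1).$$
For the last inequality, use uniform continuity to replace $a_i(t)$ by its value at a point of $\Lambda_0$ nearest to $\lambda$.

Integrating against $W$ gives $E(1/Y;\,\mathcal G)\le1+C\eta+o(1)$. Hence
$$E(Y+1/Y-2;\,\mathcal G)\le C\eta+o(1).$$
As $\eta$ is arbitrary, $Y\to1$ in probability. By (17), $|m_W-m_{W_n}|/m_V=O_P(\varepsilon_nn^{p/2})$. This proves the first assertion.

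Finally, $B/c_n$ is an e-variable by (3), so $E(B/\mathcal E_n^*)\le1+2\varepsilon_n$. Also $E(\mathcal E_n^*/B)=\int m_W\mathcal E_n^*\le1$. Adding these two bounds shows, as before, that $\mathcal E_n^*/B\to1$. ∎

### Proof of Proposition 1

Put $\beta^\perp=\beta_1+A\beta_2$. Given $\sigma^2$, the vectors $\beta^\perp$ and $\beta_2$ are independent under the prior. They are also orthogonal for the Fisher information. Evaluating the density of $\beta_2$ at zero gives
$$\rho=(2\pi g)^{-k/2}\,e^{-H(\mu_2)/(2g\sigma^2)}\,\pi(\beta^\perp,\sigma^2),$$
where the last factor is the marginal prior density. This yields the stated $\Pi^{\rm JC}$.

Consonni and Veronese (2008, Section 4.1.3) show that $\tau=(\beta^\perp,\sigma^2+H(\beta_2)/r)$. Hence $K=\frac r2\log\{1+H(\beta_2)/(r\sigma^2)\}$. If $\mu_2=0$, then $H(\beta_2)/(g\sigma^2)$ is $\chi^2_k$ and independent of $(\beta^\perp,\sigma^2)$. This proves (ii).

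Conditions (R1)–(R3) and (S) are immediate. Condition (K) follows from the law of large numbers and concavity of the submodel log likelihood in its natural parameter. The infima are finite by (4) and the convexity bound $KL(m,m_{\Pi^{\rm KL}})\le n\int K\,d\Pi<\infty$.

Let $\mathit{RSS}$ and $\mathit{RSS}^*$ be the residual sums of squares of the full model and the submodel. Put $\bar S=(nr+d)\log(\mathit{RSS}^*/\mathit{RSS})$. Under the submodel, $1-\mathit{RSS}/\mathit{RSS}^*$ is $\mathrm{Beta}(k/2,(nr-q)/2)$ and independent of the submodel sufficient statistic. Consequently the density of $\bar S$ is $1+o(1)$ times the $\chi_k^2$ density, uniformly on $(0,R]$. Also $Ee^{t\bar S/2}=O(1)$ for each $t<1$.

For (T), reject when $\bar S>Cu$, which has level at most $e^{-u}$ for large $C$. We may assume $u\le n$, and then acceptance implies $\mathit{RSS}^*-\mathit{RSS}\le C(u/n)\mathit{RSS}$. Under $m$ and given $\sigma^2$, the variable $\mathit{RSS}/\sigma^2$ is $\chi^2_{nr-q}$. Independently, $(\mathit{RSS}^*-\mathit{RSS})/\{(1+gn)\sigma^2\}$ is noncentral $\chi^2_k$, with distribution function at most $Cx^{k/2}$. Condition (T) follows.

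It remains to prove (i). Let $\mu_2=0$. The conjugate formulas give
$$\frac m{m_{\Pi^{\rm JC}}}=(1+gn)^{-k/2}\Big\{1-\frac{gn}{1+gn}\cdot\frac{\mathit{RSS}^*-\mathit{RSS}}{a'+\mathit{RSS}^*}\Big\}^{-(nr+d)/2}, \tag{18}$$
where $a'\ge a$ is a function of the submodel sufficient statistic.

Take $W$ from Lemma A.1, and keep the notation of the proof of Theorem 1. Given the sufficient statistic, $B$ is strictly increasing in $\bar S$. Hence $B$ has no atoms, and $G_-$ may be replaced by $G$ in (3).

Fix $\delta\in(0,1)$, and put $V=e^\delta s\rho$, $B_V=m/m_V$ and $h'=h(e^\delta\kappa)$. Then $|V|=e^\delta\kappa(gn)^{-k/2}$. By (18), for all data,
$$1-o(1)\le e^\delta\kappa B_V\le e^{\bar S/2}.$$
Split at $\bar S=R$. By the growth assumption on $G$, the range $\bar S>R$ contributes $O(e^{-cR})=o(\bar c_n)$. Therefore
$$\sup_{\lambda\in\Lambda}E_\lambda G(B_V)\le h'+o(\bar c_n).$$

In the other direction, (7) applied to $V$ gives $E_\lambda G(B_V)\ge h'-o(\bar c_n)$ locally uniformly. Also $G(B_V)\ge h'-C\bar c_n$ everywhere, by nonnegativity in cases (a) and (c) and by the lower bound on $B_V$ in case (b). Fatou's lemma gives
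$$\int m_VG(B_V)\ge|V|\{h'-o(\bar c_n)\}.$$

Since $G$ is nondecreasing, $(m_W-m_V)\{G(B)-G(B_V)\}\le0$ pointwise. Integrating and using (3), we get
$$(c_n-h')(|W|-|V|)\le o(\bar c_n)(|W|+|V|).$$
By (9), $c_n-h'\ge c(\delta)\bar c_n$. Hence $\limsup|W|/s\le e^\delta\int\rho$. Letting $\delta\to0$ shows that no mass is lost in the convergence of $W/s$ to $\rho$. Thus $W_n\to\Pi^{\rm JC}$ weakly. ∎
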